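# A Short Proof of the Regret Bound for Budgeted Bandits in Continuous Action Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Budgeted Continuous–Armed Bandit (BCAB), each pull of an arm from a continuous set yields a random reward and consumes a random part of a budget $B$. Trovò, Paladino, Restelli and Gatti introduced this problem and bounded the regret of their B–Zoom algorithm by $O\big((\ln B)^{\frac{1}{d+2}}B^{\frac{d+1}{d+2}}\big)$, where $d$ is the Zooming dimension. We give a short, self–contained proof of the same bound for the same algorithm, with explicit constants. The random duration of the run is never estimated: we discard all rewards after round $\lceil B/\lambda\rceil$, and a variance computation shows that this costs only $O(\sqrt B)$. What remains follows from one invariant of the active arms. The only result we quote is Hoeffding's inequality.

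## 1 Introduction

In a Multi–Armed Bandit (MAB), a learner repeatedly chooses an *arm* and tries to earn almost as much as if the reward distributions were known. In the *Budgeted MAB* [2], each choice also has a random cost, and the process ends when a budget runs out. Trovò et al. [9] extended this model to a continuum of arms, such as prices or bids. Their main result [9, Theorem 2] bounds the regret of an algorithm called B–Zoom.

An analysis of B–Zoom has to control two random objects: the set of arms that the algorithm tries and the number of rounds that it plays. We show that the second can be ignored. The whole proof, including the parts that [9] takes from other papers, then fits in about a page.

**Related works** The only earlier proof of the theorem that we know is the one in [9]. It relies on a lemma of Xia et al. [10] about the optimal policy, on the analysis of the Zooming algorithm by Kleinberg, Slivkins and Upfal [5, 6], and on a tail bound for the stopping time. Such tail bounds are also used with finitely many arms [1]. Perrault, Perchet and Valko [7] avoid them in another budgeted problem by applying Jensen's inequality to the stopping time.

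We reuse several known ideas and prove each in the form we need. The expression of the reward through cost–weighted gaps is from [10]. Clean phases, the bound of a gap by three confidence radii, and the count of active arms by scale are from [5] (see also [8]), and Step 2 below is a condensed form of that argument. Comparing random consumption with its mean through a variance bound is classical in revenue management [3].

**Original contributions** We reduce the budgeted regret to a sum of gaps over a *deterministic* horizon (Lemma 1). This one short argument replaces the regret decomposition, the comparison with the best fixed arm and the stopping–time analysis of [9]. We then bound the sum of gaps directly, with no auxiliary bandit problem and no general theorem on zooming. The result is a complete proof of [9, Theorem 2], including its power of the logarithm.

## 2 Problem formulation

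Let $\mathcal A\subseteq[0,1]$ be the set of arms. Pulling $x_t$ at round $t$ produces a reward and a cost $(r_t,c_t)\in[0,1]^2$. Given the past and $x_t$, the law of this pair depends only on $x_t$. Its means are $\mu_r(x_t)\in[0,1]$ and $\mu_c(x_t)\in[\lambda,1]$, where $\lambda>0$ is known. The functions $\mu_r$ and $\mu_c$ are Lipschitz with known constants $L_r$ and $L_c$.

A policy uses the past, and possibly its own randomness, to decide whether to continue and which arm to pull. It may pull at round $t$ only if $c_1+\dots+c_{t-1}\le B$, and it collects $r_t$ exactly when $c_1+\dots+c_t\le B$. Let $\mathcal R^*(B)$ be the supremum of the expected collected reward over all policies, including those that know the distributions. The *regret* $\mathcal R(B)$ of a policy is $\mathcal R^*(B)$ minus its expected collected reward.

The reward–to–cost ratio, its supremum and the *gap* of an arm are
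$$\mu(x)=\frac{\mu_r(x)}{\mu_c(x)},\qquad \mu^*=\sup_{x\in\mathcal A}\mu(x),\qquad \Delta(x)=\mu^*-\mu(x).$$
All three lie in $[0,1/\lambda]$. For $p,p'\in[0,1]$ and $q,q'\ge\lambda$ we have
$$\left|\frac pq-\frac{p'}{q'}\right|=\frac1q\left|(p-p')-\frac{p'}{q'}(q-q')\right|\le\frac{|p-p'|}{\lambda}+\frac{|q-q'|}{\lambda^2}.\tag{1}$$
Hence $\mu$ has a known Lipschitz constant $L'\le(L_r+L_c)/\lambda^2$. Balls and diameters refer to the metric $l(x,y)=L'|x-y|$, which [9] normalizes so that $L'=1$.

**Definition 1** ([5]). *The Zooming dimension of $(\mathcal A,l,\mu)$ with multiplier $\kappa>0$ is the least $d\ge0$ such that, for every $\rho\in(0,1]$, the set*
$$\mathcal A_\rho=\{x\in\mathcal A:\ \rho/2<\Delta(x)\le\rho\}$$
*is a union of at most $\kappa\rho^{-d}$ sets of diameter at most $\rho/8$. We call these sets the cells of scale $\rho$.*

We may assume that this property holds for all $\rho>0$. Indeed, $\mathcal A_\rho$ is empty for $\rho\ge2/\lambda$, and $\mathcal A$ is a union of $\lceil8L'\rceil$ sets of diameter at most $1/8$. It therefore suffices to keep $d$ and replace $\kappa$ by $\max\{\kappa,\lceil8L'\rceil(2/\lambda)^d\}$. From now on, $\kappa$ denotes this value.

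## 3 The proposed proof

We first recall the algorithm and then state and prove its regret bound.

### 3.1 The B–Zoom algorithm

B–Zoom [9, Algorithm 1] works in phases. Phase $i\ge1$ consists of the $2^{i-1}$ rounds $2^{i-1},\dots,2^i-1$ and starts with no *active* arms. For an active arm $x$, let $n(x)$ be its number of pulls so far in the current phase, and let $\bar r(x)$ and $\bar c(x)$ be the average reward and cost of those pulls. Put
$$K_i=\frac1{\lambda^2}\Big(1+\frac1\lambda\Big)^2(8i+\ln4),\qquad\text{so that}\qquad \frac1{\lambda^2}\le K_i\le\frac{40\,i}{\lambda^4}.$$
The estimate, confidence radius and index of $x$ are
$$\hat\mu(x)=\frac{\bar r(x)}{\max\{\lambda,\bar c(x)\}},\qquad E(x)=\sqrt{\frac{K_i}{n(x)}},\qquad u(x)=\hat\mu(x)+2E(x),$$
with $E(x)=u(x)=+\infty$ if $n(x)=0$. An active arm $x$ *covers* the arms $z$ with $l(x,z)<E(x)$.

While the residual budget is positive, each round consists of two operations:

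1. If some arm is not covered by any active arm, activate one such arm.
2. Pull an active arm of largest index.

The rules for choosing the new arm and for breaking ties play no role in the proof. After the first operation every arm is covered, because a new arm has infinite radius.

### 3.2 Theoretical analysis

**Theorem 1.** *Let $B>0$ and $T=\lceil B/\lambda\rceil$. The regret of B–Zoom satisfies*
$$\mathcal R(B)\le\frac{4\sqrt T}{\lambda}+7\left(\frac{800\,\kappa}{\lambda^4}\log_2(2T)\right)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.\tag{2}$$
*In particular, there is a constant $\tilde C=\tilde C(\lambda,\kappa,d)$ such that, for all $B\ge2$,*
$$\mathcal R(B)\le\tilde C\,(\ln B)^{\frac1{d+2}}B^{\frac{d+1}{d+2}}.\tag{3}$$

Inequality (3) is Theorem 2 of [9]. A restriction such as $B\ge2$ is implicit there, since the right–hand side vanishes at $B=1$.

*Proof.* We first remove the budget, then bound the gaps within one phase, and finally add up the phases. Throughout, $a=\frac1{d+2}\le\frac12$.

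**Step 1.** Rewards are nonnegative, so halting a policy early can only increase its regret. We therefore halt B–Zoom after round $T$ if it is still running, and consider only this halted run. Let $N\le T$ be its number of pulls, including a final pull that it may be unable to afford.

**Lemma 1.** $\displaystyle\ \mathcal R(B)\le\frac{3\sqrt T}\lambda+\mathbb E\sum_{t\le N}\Delta(x_t).$

*Proof.* Consider first an arbitrary policy, making $M\le\infty$ pulls, and set
$$S=\sum_{t\le M}c_t,\qquad W=\sum_{t\le M}\mu_c(x_t).$$
The event $\{t\le M\}$ and the arm $x_t$ are decided before $(r_t,c_t)$ is drawn. Taking conditional expectations term by term in sums of nonnegative terms, and using $S\le B+1$ and $\mu_r=(\mu^*-\Delta)\mu_c$, we get
$$\mathbb E W=\mathbb E S\le B+1,\qquad \mathbb E\sum_{t\le M}r_t=\mu^*\,\mathbb EW-\mathbb E\sum_{t\le M}\mu_c(x_t)\Delta(x_t).\tag{4}$$
In particular, $\mathcal R^*(B)\le\mu^*(B+1)$.

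Now take the halted B–Zoom, so that $M=N$. Either it exhausts the budget, and $S\ge B$, or it plays $T$ rounds, and $W\ge\lambda T\ge B$. In both cases
$$W\ge B-|S-W|.$$
The difference $S-W=\sum_{t=1}^T\mathbf 1\{t\le N\}(c_t-\mu_c(x_t))$ is a sum of $T$ martingale differences bounded by $1$ in absolute value. They are orthogonal, so $\mathbb E(S-W)^2\le T$ and hence $\mathbb EW\ge B-\sqrt T$.

The algorithm collects every reward except possibly the last. By (4) and $\mu_c\le1$,
$$\mathcal R(B)\le\mu^*(B+1)-\mu^*(B-\sqrt T)+1+\mathbb E\sum_{t\le N}\Delta(x_t).$$
Finally, $\mu^*(1+\sqrt T)+1\le3\sqrt T/\lambda$. □

**Step 2.** Call phase $i$ *clean* if, whenever an arm is selected in it, every active arm with $n(x)\ge1$ satisfies $|\hat\mu(x)-\mu(x)|\le E(x)$. A phase that is never reached is clean.

**Lemma 2.** *Phase $i$ is clean with probability at least $1-4^{-i}$.*

*Proof.* When an arm is activated, draw a fresh i.i.d. sequence of reward–cost pairs from its law, and let its pulls in this phase read the sequence in order. This does not change the law of the run.

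Fix $j,n\le2^{i-1}$ and put $\eta=\sqrt{(8i+\ln4)/n}$. Condition on the history up to the $j$–th activation of the phase, if there is one, and let $x$ be the activated arm. Hoeffding's inequality [4] states that the average of $n$ i.i.d. variables in $[0,1]$ is farther than $\eta$ from its mean with probability at most $2e^{-2n\eta^2}$. So, except with probability at most $4e^{-16i}$, the averages $\bar r,\bar c$ of the first $n$ pairs of $x$ are within $\eta$ of $\mu_r(x),\mu_c(x)$.

In that case $\max\{\lambda,\bar c\}$ is also within $\eta$ of $\mu_c(x)$, because $\mu_c(x)\ge\lambda$. By (1), the estimate after $n$ pulls then has error at most $\eta/\lambda+\eta/\lambda^2=\sqrt{K_i/n}$. A union bound over $j$ and $n$ gives a failure probability of at most $4^ie^{-16i}\le4^{-i}$. □

Let $G_i$ be the sum of $\Delta(x_t)$ over the rounds $t\le N$ of phase $i$.

**Lemma 3.** *If phase $i$ is clean, then $G_i\le2\,(20\kappa K_i)^a\,2^{(i-1)(1-a)}$.*

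*Proof.* We claim that, throughout the phase, every active arm satisfies
$$n(x)\Delta(x)^2\le10K_i.\tag{5}$$
Suppose that $x$ is about to be pulled and $n(x)\ge1$. Its index is finite and maximal, so all indices are finite. Every arm $z$ is covered by some active arm $y$, and therefore
$$\mu(z)\le\mu(y)+E(y)\le u(y)\le u(x)\le\mu(x)+3E(x).$$
Taking the supremum over $z$ gives $\Delta(x)\le3E(x)$, that is, $n(x)\Delta(x)^2\le9K_i$. The last inequality also holds if $n(x)=0$. The pull adds $\Delta(x)^2\le\lambda^{-2}\le K_i$ to its left–hand side, which proves (5).

Now take a cell of scale $\rho$ in which some arm is activated, and let $x$ be the first such arm. By (5), $E(x)\ge\Delta(x)/\sqrt{10}>\rho/8$ for the rest of the phase. Thus $x$ keeps covering the cell, and no other arm of the cell is activated. By (5) again, the whole cell contributes $n(x)\Delta(x)\le10K_i/\Delta(x)\le20K_i/\rho$ to $G_i$.

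Let $\varepsilon>0$. Pulls with gap at most $\varepsilon$ contribute at most $2^{i-1}\varepsilon$. Every other pull lies in a cell of scale $2^k\varepsilon$ for some $k\ge1$. Hence
$$G_i\le2^{i-1}\varepsilon+\sum_{k\ge1}\frac{20\kappa K_i}{(2^k\varepsilon)^{d+1}}\le2^{i-1}\varepsilon+\frac{20\kappa K_i}{\varepsilon^{d+1}}.$$
The choice $\varepsilon=(20\kappa K_i/2^{i-1})^a$ makes the last two terms equal and gives the result. □

**Step 3.** Let $I$ be the phase that contains round $T$. It is deterministic and satisfies $2^{I-1}\le T$. Every phase, clean or not, has $G_i\le2^{i-1}/\lambda$. Lemmas 2 and 3 give
$$\mathbb E\sum_{t\le N}\Delta(x_t)\le\sum_{i=1}^I\left(4^{-i}\,\frac{2^{i-1}}\lambda+2(20\kappa K_I)^a\,2^{(i-1)(1-a)}\right)\le\frac1\lambda+7(20\kappa K_I)^a\,T^{1-a},$$
where we used $1-a\ge\frac12$ and $\sum_{j\ge0}2^{-j/2}<\frac72$. Since $K_I\le40\lambda^{-4}\log_2(2T)$, Lemma 1 yields (2).

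For $B\ge2$ we have $T\le2B/\lambda$ and $1\le\log_2(2T)\le\log_2(8/\lambda)\log_2B$. Together with $\sqrt T\le T^{1-a}$, these turn (2) into (3). □

## 4 Comparative analysis

Table 1 lists the components of the earlier proof and what replaces each of them.

**Table 1.** The two proofs of the regret bound.

| Proof in [9] | This proof |
|---|---|
| Lipschitz computation (Lemma 1) and two deviation computations (in Lemma 3) | Inequality (1) |
| Split $\mathcal R_1+\mathcal R_2$, with $\mathcal R_1$ bounded by citing [10] | Identity (4) |
| Conversion of each arm's pulls into pulls of a best arm (Step 2) | Identity (4) |
| Tail bound on the stopping time (Lemma 5) and tuning of its failure probability | $W\ge B-\lvert S-W\rvert$ |
| Probability of a clean phase (Lemma 3) | Lemma 2 |
| Auxiliary bandit problem, $(c_0,\beta)$–good radii (Lemma 4) and the general lemma cited from [6] | Lemma 3, proved in full |

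The approach of [7] could also replace the tail bound. It requires an estimate of the expected stopping time and a concave bound that is valid at that random time. Lemma 1 requires only a bound in expectation at one fixed horizon. Its price is the term of order $\sqrt B$, which is harmless here because $\frac{d+1}{d+2}\ge\frac12$.

The present proof also avoids three points of [9] that need repair as written:

- Lemma 3 of [9] treats the unclipped ratio $\bar r/\bar c$ and assumes $\bar c\ge\lambda$, which can fail.
- Step 2 of [9] identifies the budget spent on an arm with $\mu_c(x)n(x)$, although the two agree only in expectation.
- Lemma 5 of [9] applies Hoeffding's inequality with range $1-\lambda$, although realized costs range over $[0,1]$.

## 5 Conclusions and future works

The regret bound of B–Zoom follows from halting the run at a fixed round, one union bound and the invariant (5). The proof needs neither an optimal arm nor independence between the reward and the cost of a pull. Section 3 uses no property of the real line. Theorem 1 therefore holds in any metric space in which $\mu$ is $1$–Lipschitz and the covering property holds at all scales. As far as regret is concerned, this includes the multidimensional arm spaces that [9] leaves for future research.

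A natural next question is whether an equally short analysis exists with several budgets. In that setting the best policy may have to mix arms, and a single ratio $\mu^*$ no longer describes its reward.
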